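\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Reg}{\mathrm{Reg}}

\title{Parameter-Adaptive Dynamic Pricing via Fekete Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who learns a H\"older smooth demand curve rarely knows its H\"older constant. The main theorem of Gong and Zhang (2025) asserts that the minimax regret $\tilde{\mathcal O}(T^{(\beta+1)/(2\beta+1)})$ is attainable without this constant, with explicit dependence on all parameters. We give an elementary proof of that guarantee, with the same assumptions and inputs and a slightly better bound. The policy samples a few well-spread surviving prices, fits polynomials to the sample means, and discards the prices that look poor. Its analysis uses only Taylor's theorem, Lagrange interpolation and the Azuma--Hoeffding inequality. A change of policy is unavoidable: we show that the original algorithm, as printed, does not satisfy the bound.
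\end{abstract}

\section{Introduction}

In dynamic pricing, each posted price both earns revenue and reveals something about demand. If the demand curve is smooth, it is close to a polynomial on short price intervals, so observations at one price are informative about its neighbors. Optimistic policies exploit this by adding the approximation error to their confidence bounds. They therefore need the H\"older constant $L$.

Gong and Zhang \cite{GZ} set out to remove this requirement. Their main result, \cite[Theorem 3.1]{GZ}, restated as \eqref{eq:target} below, is a regret bound for a policy that is never told $L$. It is optimal in the horizon up to logarithms, linear in $L$, and of order $\sqrt\beta$ in the smoothness level. Their argument treats each interval as a misspecified linear bandit. It passes through layered data sets, least squares confidence bounds, an elliptical potential estimate and an induction on a moving benchmark.

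We replace this machinery by one fact about polynomials. Every compact set of prices contains $\mathcal O(k\log k)$ points that control all polynomials of degree $k$ on the set, up to a factor of four. It is therefore enough to estimate the revenue at these points by ordinary averages. Noise and approximation error then pass to all the other prices through the same inequality.

The contributions of this paper are the following.
\begin{itemize}
\item Short proof: The bound follows from three lemmas, all proved in full in Appendix~\ref{app:main}. The proof involves no matrices, no optimal design theory and no discretization of the prices within an interval.
\item Full guarantee: The policy has the same inputs and the same intervals as in \cite{GZ}. All constants are absolute, and the bound holds both with high probability and in expectation. The term containing $L$ loses its factor $\sqrt\beta\log^{3/2}(T/\delta)$.
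\item Correction: The theorem in \cite{GZ} is phrased for a particular algorithm, PADP, and is false for its printed pseudocode (Proposition~\ref{prop:counter}). We prove the theorem with Algorithm~\ref{alg} in the place of PADP. The counterexample plays no part in that proof.
\end{itemize}

\subsection{Related work}

\textbf{Nonparametric dynamic pricing.}
Wang, Chen and Simchi-Levi \cite{WCS} obtained the rate $\tilde{\mathcal O}(T^{(\beta+1)/(2\beta+1)})$ and a matching lower bound, using local polynomials on equal intervals. Liu, Wang and Singh \cite{LWS} proved the corresponding upper bound for H\"older bandits in any dimension. Gong, Zhang, Miao and Zhang \cite{GZMZ} recently developed a layered policy for a semiparametric contextual model. These three works take $L$ as known. We borrow the local approximation from \cite{WCS} and the number of intervals from \cite{GZ}.

\textbf{Misspecified bandits.}
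The closest method to ours is the phased elimination of Lattimore, Szepesv\'ari and Weisz \cite{LSW}, which does not need the misspecification level. Our outer loop follows theirs. Their Section 4 also relates noiseless estimation to the ratio of two maximum norms, which is the mechanism of Lemma~\ref{lem:fit}. Analyzing elimination only until it reaches the misspecification level, as in Lemma~\ref{lem:gap}, is likewise a known device \cite{CKJ,ZKN}. Maran and Szepesv\'ari \cite{MS} reduce the amplification of misspecification in kernel bandits, with an online policy that takes its level as an input.

\textbf{Polynomial meshes.}
Lemma~\ref{lem:mesh} is not new. It is the univariate case of the near-optimal meshes of Bloom, Bos, Calvi and Levenberg \cite{BBCL}, which are obtained from Fekete points by taking powers of a polynomial; see also Brudnyi \cite{Bru}. Our step is to use such a mesh of the surviving prices as the exploration design. We know of no earlier regret analysis that does so.

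\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\|g\|_A=\sup_{p\in A}|g(p)|$. The space of real polynomials of degree at most $k$ is $\mathcal P_k$. The symbol $\mathcal O$ hides absolute constants only, while $\tilde{\mathcal O}$ displays only the power of $T$.

\section{Basic Setting}

We use the model of \cite{GZ}. Fix $T\ge2$, $\delta\in(0,1)$ and $0\le p_{\min}<p_{\max}$. In round $t\in[T]$ the seller posts $p_t\in[p_{\min},p_{\max}]$ and sees a demand $d_t\in[0,1]$. Given $p_t$ and the past, $d_t$ has mean $f(p_t)$, where $f:[p_{\min},p_{\max}]\to[0,1]$ is unknown. With $p^*$ a maximizer of $pf(p)$, the regret is
\[
\Reg(T)=\sum_{t=1}^T\bigl(p^*f(p^*)-p_tf(p_t)\bigr).
\]
Let $\varpi(\beta)$ be the largest integer strictly below $\beta$.

\begin{assumption}\label{asp}
There are $\beta>1$ and $L>0$ such that $f$ has $\varpi(\beta)$ derivatives and, for all prices $p,p'$,
\[
|f^{(\varpi(\beta))}(p)-f^{(\varpi(\beta))}(p')|\le L|p-p'|^{\beta-\varpi(\beta)}.
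\]
\end{assumption}

The seller knows $\beta$, but knows neither $L$ nor any bound on the derivatives of $f$. Put
\[
\Delta=p_{\max}-p_{\min},\qquad k=\varpi(\beta)+1,\qquad
N_*=\Bigl\lceil\Delta^{\frac{2\beta}{2\beta+1}}T^{\frac1{2\beta+1}}\Bigr\rceil,\qquad
R=\Delta^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.
\]
The guarantee stated in \cite[Theorem 3.1]{GZ} is that, with $N_*$ intervals and with probability at least $1-\delta$, the regret is
\begin{equation}\label{eq:target}
\mathcal O\Bigl((1+L)\,p_{\max}\sqrt{k}\,\log_2^{3/2}(T/\delta)\,R\Bigr).
\end{equation}

We work with the normalized revenue $r(p)=pf(p)/p_{\max}\in[0,1]$. The observation $y_t=p_td_t/p_{\max}$ lies in $[0,1]$ and has conditional mean $r(p_t)$.

\section{Parameter Adaptive Pricing with Fekete Points}

This section describes the policy and bounds its regret. The proofs are in Appendix~\ref{app:main}.

\subsection{Algorithm design}

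Let $m=\lceil\log_2(k+1)\rceil$ and $M=mk+1$. A \emph{Fekete set} of a nonempty compact set $A\subset\mathbb R$ consists of points $x_1,\dots,x_M\in A$ that maximize
\[
V(x_1,\dots,x_M)=\prod_{i<l}|x_i-x_l|.
\]
If $A$ has at most $M$ points, its Fekete set is $A$ itself. Algorithm~\ref{alg} keeps a set of active prices in each interval and samples only a Fekete set of it.

\begin{algorithm}[ht]
\caption{Price Elimination with Fekete Points}\label{alg}
\begin{algorithmic}[1]
\Require $N$, $T$, $\beta$, $\delta$ and $[p_{\min},p_{\max}]$
\State Let $a_j=p_{\min}+j\Delta/N$ for $0\le j\le N$, and $A_1^j=[a_{j-1},a_j]$ for $j\in[N]$
\State Let $\gamma=\sqrt{\ln(2T/\delta)}$ and $\zeta_s=\gamma2^{-s}$
\For{phase $s=1,2,\dots$, stopping as soon as $T$ prices have been posted,}
  \For{each $j$ with $A_s^j\ne\emptyset$}
    \State Take a Fekete set $X_s^j$ of $A_s^j$
    \State Post each $x\in X_s^j$ for a block of $4^s$ rounds, and let $\bar y_s^j(x)$ be the block average of $y_t$
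    \State Choose $Q_s^j\in\mathcal P_k$ minimizing $\|Q_s^j-\bar y_s^j\|_{X_s^j}$
  \EndFor
  \State Let $v_s=\max\{Q_s^j(p):j\in[N],\ p\in A_s^j\}$
  \State Let $A_{s+1}^j=\{p\in A_s^j:Q_s^j(p)\ge v_s-34\zeta_s\}$ for each $j$
\EndFor
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed measurable rule. The active sets are compact and decrease with $s$. They are never all empty, because a price attaining $v_s$ survives.

\textbf{Local polynomial approximation.}
Let $p\in[a_{j-1},a_j]$. By Taylor's theorem, $f(p)$ differs from the Taylor polynomial of degree $k-1$ at $a_j$ by
\[
\bigl(f^{(k-1)}(\xi)-f^{(k-1)}(a_j)\bigr)\frac{(p-a_j)^{k-1}}{(k-1)!}
\]
for some $\xi\in[p,a_j]$. Apply Assumption~\ref{asp} and multiply by $p/p_{\max}\in[0,1]$. This gives $P^j\in\mathcal P_k$ with
\begin{equation}\label{eq:taylor}
\|r-P^j\|_{[a_{j-1},a_j]}\le\varepsilon:=L(\Delta/N)^\beta.
\end{equation}
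The number $\varepsilon$ appears only in the analysis.

\textbf{From Fekete points to all active prices.}
An active set may be disconnected and irregular. The next lemma does not depend on its shape.

\begin{lemma}\label{lem:mesh}
If $X$ is a Fekete set of a nonempty compact set $A\subset\mathbb R$, then $\|P\|_A\le4\|P\|_X$ for all $P\in\mathcal P_k$.
\end{lemma}

Concentration is thus needed only at the prices actually posted. Let $\Gamma$ be the event that $|\bar y_s^j(x)-r(x)|\le\zeta_s$ for every completed block $(s,j,x)$.

\begin{lemma}\label{lem:fit}
The event $\Gamma$ has probability at least $1-\delta/T$. On $\Gamma$, for every completed phase $s$ and every nonempty $A_s^j$,
\[
\|Q_s^j-r\|_{A_s^j}\le8\zeta_s+9\varepsilon.
\]
\end{lemma}

\subsection{Regret analysis}

While $\zeta_s\ge\varepsilon$, the elimination threshold covers both errors and $p^*$ survives. Later $p^*$ may be discarded, but by then every active price is within $\mathcal O(\varepsilon)$ of optimal. This is why the policy does not need $L$.

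\begin{lemma}\label{lem:gap}
On $\Gamma$, every price $p$ that is active at the start of phase $s$ satisfies
\[
r(p^*)-r(p)\le136\max\{\zeta_s,\varepsilon\}.
\]
\end{lemma}

Summing over the rounds gives the main result.

\begin{theorem}\label{thm}
Under Assumption~\ref{asp}, for every $N\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:general}
\Reg(T)\le136\,p_{\max}\Bigl(3\sqrt{NMT\ln(2T/\delta)}+L(\Delta/N)^\beta T\Bigr)
\end{equation}
with probability at least $1-\delta$. The same bound plus $p_{\max}$ holds for $\mathbb E[\Reg(T)]$. For $N=N_*$, the regret is
\begin{equation}\label{eq:tuned}
\mathcal O\Bigl(p_{\max}\sqrt k\,\log_2(T/\delta)\,(R+\sqrt T)+p_{\max}LR\Bigr),
\end{equation}
both with probability at least $1-\delta$ and in expectation. In particular, \eqref{eq:target} holds in both senses for all $T\ge\Delta^{-2\beta}$.
\end{theorem}

\textbf{Short horizons.}
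The condition $T\ge\Delta^{-2\beta}$ says that $\sqrt T\le R$. It is implicit in \cite{GZ}, whose proof ends with an additive $\sqrt T$ term that the statement absorbs. No policy can satisfy \eqref{eq:target} uniformly without a condition of this kind. To see this, take $p_{\max}=1$ and the two demands $(p-p_{\min})/\Delta$ and $(1-p)/\Delta$, which satisfy Assumption~\ref{asp} with $L=1$. Their first-round regrets add up to at least $p_{\min}$, whereas $R\to0$ as $p_{\min}\to1$ with $T$ fixed.

\textbf{Comparison to existing proofs.}
Besides the argument of \cite{GZ}, the shortest route to \eqref{eq:target} that we can assemble from the literature is to run the method of \cite{LSW} with a separate design in each interval. In addition to Taylor approximation, concentration and an elimination argument, that route needs:
\begin{enumerate}
\item the Kiefer--Wolfowitz theorem;
\item a near-optimal design with small support, rounded to integer sample sizes;
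\item separate variance and bias bounds for least squares, including on active sets of deficient rank;
\item a finite price grid and a bound on its error, since the generic covering argument gives $k$ in place of $\sqrt k$.
\end{enumerate}
Here Lemma~\ref{lem:mesh} and the triangle inequality replace all four. The cost is the factor $m$ in $M$, which fits within the logarithms of \eqref{eq:target}.

\section{Discussion}

\textbf{Eliminating intervals is not enough.}
PADP \cite[Algorithm 1]{GZ} discards only whole intervals. When it explores a surviving interval, it posts the most uncertain price there, whatever that price earns. The proof of \cite[Lemma 3.3]{GZ} controls the best price in the interval, but the lemma is stated and used for the posted price. The next result shows that this gap cannot be closed without changing the algorithm.

\begin{proposition}\label{prop:counter}
Let $[p_{\min},p_{\max}]=[3,4]$, $\beta=3/2$, $L=1$ and $d_t\equiv f\equiv1$, and fix $\delta$. As $T\to\infty$, every run of PADP with $N=N_*$ has $\Reg(T)\ge(\frac1{10}-o(1))T^{3/4}$. On this instance \eqref{eq:target} is $\tilde{\mathcal O}(T^{5/8})$.
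\end{proposition}

\textbf{Model misspecification.}
Smoothness enters the analysis only through \eqref{eq:taylor}. Suppose that $f$ is continuous and within an unknown uniform distance $\eta$ of a function satisfying Assumption~\ref{asp}. Then \eqref{eq:taylor} holds with $\varepsilon+\eta$, so \eqref{eq:general} holds with the additional term $136\,p_{\max}\eta T$.

\textbf{Computation.}
Each fit is a linear program, and each active set is a finite union of closed intervals and points. Exact Fekete sets are not required. Since $2M\le4^m$, the proof of Lemma~\ref{lem:mesh} works whenever the Lagrange polynomials $\ell_i$ of the nodes are bounded by $2$ on $A$. To find such nodes, start from any $M$ distinct points of $A$, and replace $x_i$ by $p\in A$ whenever $|\ell_i(p)|>2$. Each exchange more than doubles the bounded quantity $V$, so the process stops. This is the barycentric spanner procedure of Awerbuch and Kleinberg \cite{AK}.

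\section{Conclusion}

The regret guarantee stated by Gong and Zhang follows from sample means at Fekete points and nested elimination of prices. The argument uses the fact that the revenue function is the same in every round. It does not cover the contextual extension in \cite{GZ}, for which a comparably short analysis would be of interest.

\appendix
\section{Proofs}

\subsection{Proofs for the regret bound}\label{app:main}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mesh}}]
If $X=A$ there is nothing to prove. Otherwise the maximum of $V$ is positive, so $x_1,\dots,x_M$ are distinct. Let $\ell_i(p)=\prod_{l\ne i}(p-x_l)/(x_i-x_l)$. Replacing $x_i$ by $p\in A$ multiplies $V$ by $|\ell_i(p)|$, so $|\ell_i(p)|\le1$ by maximality. The power $P^m$ has degree at most $M-1$, and Lagrange's formula gives
\[
|P(p)|^m=\Bigl|\sum_{i=1}^MP(x_i)^m\ell_i(p)\Bigr|\le M\|P\|_X^m\qquad(p\in A).
\]
Take $m$-th roots and use $M\le m(k+1)\le m2^m\le4^m$.
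\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fit}}]
Number the blocks in order of time. There are at most $T$ of them. The history at the start of a block determines its price, its length $4^s$ and whether it will be completed. Conditionally on that history, Lemma~\ref{lem:hoeffding} shows that the block violates $\Gamma$ with probability at most $2\exp(-2\cdot4^s\zeta_s^2)=2e^{-2\gamma^2}\le\delta/T^2$. A union bound proves the first claim.

For the second claim, drop the indices $s$ and $j$. On $\Gamma$, \eqref{eq:taylor} gives $\|P-\bar y\|_X\le\zeta+\varepsilon$. The minimizer $Q$ fits at least as well as $P$, so $\|Q-P\|_X\le2(\zeta+\varepsilon)$. By Lemma~\ref{lem:mesh},
\[
\|Q-r\|_A\le4\|Q-P\|_X+\|P-r\|_A\le8\zeta+9\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gap}}]
Fix $j^*$ with $p^*\in A_1^{j^*}$. Consider a completed phase $i$ with $\zeta_i\ge\varepsilon$ and $p^*\in A_i^{j^*}$. By Lemma~\ref{lem:fit}, every fit in this phase is within $17\zeta_i$ of $r$ on its active set. Hence
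\[
r(p^*)-17\zeta_i\le Q_i^{j^*}(p^*)\le v_i\le r(p^*)+17\zeta_i.
\]
It follows that $p^*\in A_{i+1}^{j^*}$, and that every $p\in A_{i+1}^j$ satisfies
\begin{equation}\label{eq:survivor}
r(p)\ge Q_i^j(p)-17\zeta_i\ge v_i-51\zeta_i\ge r(p^*)-68\zeta_i=r(p^*)-136\zeta_{i+1}.
\end{equation}
Let $u\le s$ be the first index with $\zeta_u\le\max\{\zeta_s,\varepsilon\}$. Every phase $i<u$ is completed and has $\zeta_i>\varepsilon$, so by induction \eqref{eq:survivor} holds for all of them. Thus $r(p^*)-r(p)\le136\zeta_u$ for every $p$ active in phase $u$. This also holds when $u=1$, because $136\zeta_1=68\gamma\ge1$. Finally, a price active in phase $s$ was active in phase $u$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Let $T_s$ be the number of rounds spent in phase $s$, so that $T_s\le NM4^s$ and $\sum_sT_s=T$. Splitting the phases at $b=\sqrt{T/(NM)}$ gives
\[
\sum_sT_s2^{-s}\le NM\sum_{s:\,2^s\le b}2^s+\frac Tb\le2NMb+\frac Tb=3\sqrt{NMT}.
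\]
On $\Gamma$, Lemma~\ref{lem:gap} therefore yields
\[
\Reg(T)\le136\,p_{\max}\sum_sT_s(\zeta_s+\varepsilon)\le136\,p_{\max}\bigl(3\gamma\sqrt{NMT}+\varepsilon T\bigr),
\]
which is \eqref{eq:general}. Since $\Reg(T)\le p_{\max}T$ always, the complement of $\Gamma$ contributes at most $p_{\max}$ to the expectation.

Now let $N=N_*=\lceil z\rceil$, where $z=(\Delta^{2\beta}T)^{1/(2\beta+1)}$. We have $\sqrt{zT}=(\Delta/z)^\beta T=R$, so $\sqrt{NT}\le R+\sqrt T$ and $\varepsilon T\le LR$. If $k\le T$, then $\gamma\sqrt M=\mathcal O(\sqrt k\log_2(T/\delta))$, and \eqref{eq:tuned} follows. If $k>T$, it follows from $\Reg(T)\le p_{\max}T\le p_{\max}\sqrt{kT}$. For $T\ge\Delta^{-2\beta}$ we have $z\ge1$ and hence $\sqrt T\le R$, so \eqref{eq:tuned} implies \eqref{eq:target}.
\end{proof}

\subsection{Proof for the counterexample}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counter}}]
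Here $\varpi(\beta)=1$ and $N=\lceil T^{1/4}\rceil$. We first recall the rules of PADP. It posts two distinct prices in each interval and gives these $2N$ rounds to each of $S=\lceil\log_2\sqrt T\rceil$ layers. For a layer and a closed interval $[a_{j-1},a_j]$, it uses the width
\[
w(p)=p\sqrt{\phi(p)^\top\Lambda^{-1}\phi(p)},\qquad\phi(p)=(1,p-a_j)^\top,
\]
where $\Lambda=\sum\phi(p_\tau)\phi(p_\tau)^\top$ is summed over the layer's prices in that interval. In each later round it visits the layers $s=1,2,\dots$ with a nonempty collection of intervals, and applies the first rule that fits.
\begin{enumerate}
\item[(a)] If $w\le4/\sqrt T$ on all these intervals, it posts an optimistic price.
\item[(b)] If $w\le4\cdot2^{-s}$ on all of them, it may discard some, and moves to layer $s+1$.
\item[(c)] Otherwise it selects an interval, posts a maximizer of $w$ over that whole interval, and adds the round to layer $s$.
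\end{enumerate}

Use the coordinate $u=N(a_j-p)\in[0,1]$. Suppose the layer has $n<T$ points in the interval, with empirical mean $\bar u$ and empirical variance $\sigma^2>0$. Inverting the $2\times2$ matrix gives
\[
\frac{w(p)^2}{p^2}=\frac{\sigma^2+(u-\bar u)^2}{n\sigma^2}.
\]
The right side averages to $2/n$ over the data, so $\max w\ge3\sqrt{2/T}>4/\sqrt T$. Rule (a) thus never applies, and rule (b) cannot apply at $s=S$. Every round after the first $2N$ ends with rule (c) in some layer $s\le S$.

Fix a layer and consider its data in the top interval $[4-1/N,4]$. Let $\Phi$ be the sum of $u-\frac1{10}$ over these data. If $\Phi\le0$, then $\sigma^2\le\bar u\le\frac1{10}$. In that case
\[
n\sigma^2w^2\ge9\cdot0.81=7.29\ \text{ at }u=1,\qquad
n\sigma^2w^2\le16\,(0.1+0.25)=5.6\ \text{ for }u\le\tfrac12.
\]
The next point added to these data therefore has $u>\frac12$. This includes a point chosen for the neighboring interval, which can only be $u=1$. So $\Phi$ rises whenever it is nonpositive, and otherwise falls by at most $\frac1{10}$ per point. It thus stays at least $\min\{\Phi_0,-\frac1{10}\}$, where $\Phi_0$ is its initial value. At most three initial points lie in the top interval, so $\Phi_0\le2.7$ and $\Phi-\Phi_0\ge-3$ throughout.

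Put $u_t=N(4-p_t)$, so that round $t$ has regret $u_t/N$. Prices outside the top interval have $u_t>1$. Summing over the layers gives $\sum_{t>2N}(u_t-\frac1{10})\ge-3S$, and hence
\[
\Reg(T)\ge\frac1N\Bigl(\frac{T-2N}{10}-3S\Bigr)=\Bigl(\frac1{10}-o(1)\Bigr)T^{3/4}.\qedhere
\]
\end{proof}

\section{Related Material}

\begin{lemma}[Azuma--Hoeffding \cite{Az,Ho}]\label{lem:hoeffding}
Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$, with $\mathbb E[Y_i\mid\mathcal F_{i-1}]=\mu$ for all $i$. Then, for every $\zeta>0$,
\[
\mathbb P\Bigl(\Bigl|\frac1n\sum_{i=1}^nY_i-\mu\Bigr|>\zeta\Bigr)\le2e^{-2n\zeta^2}.
\]
\end{lemma}

\end{document}
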